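# Dictators in Random Networks: The Critical Density for Scheduling a False Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz, Marciniszyn, and Steger showed that if the agents of a random network $G_{n,p}$ with $n^{-1}\ll p\ll 1$ decide in a fixed order, then almost all of them find the better of two alternatives. We ask at which density this can be prevented by choosing the order with knowledge of the network, but of no signal or decision.

Let private signals be correct with probability $\alpha$, and set $\lambda=\log\frac1{2\alpha-1}$. We show that the transition takes place at average degree $n^{1/(2+\Theta(\lambda))}$, with absolute implied constants. In denser networks, some order makes almost everybody copy the signal of a single agent. False cascades are then as likely as they can be in any network, and more likely than in the complete graph. In sparser networks, every order yields a correct cascade, and we determine the worst-case number of false decisions up to a constant factor.

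## 1 Introduction

Agents who learn from their predecessors may all settle on the inferior of two alternatives. When everybody observes everybody, such a *false cascade* occurs with constant probability [2, 3]. Lorenz, Marciniszyn, and Steger [1] found that the danger disappears in a random network of vanishing density and growing degree. The earliest agents rarely know each other, so they contribute many independent signals before imitation sets in.

This explanation requires the order of the decisions to be unrelated to the network. Yet the order is often somebody's choice, for instance that of a firm approaching its customers. Such a scheduler may know who knows whom without knowing anybody's opinion. How dense must the network be for this knowledge alone to destroy learning?

The question is delicate because, under the rule of [1], it takes two acquaintances to override a private signal. An opinion therefore cannot simply be passed down a spanning tree. Comparison with bootstrap percolation suggests a critical degree of about $\sqrt n$. We show that the transition occurs at a smaller power of $n$, which depends on the quality of the signals.

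### 1.1 Model of Observational Learning with a Scheduler

The agents $V=\{v_1,\dots,v_n\}$ are the vertices of $G=G_{n,p}$, and we write $d=np$. One of two alternatives, $\theta\in\{a,b\}$, is superior. Each agent $v$ has a private signal $s(v)\in\{a,b\}$. The signals equal $\theta$ independently with a fixed probability $1/2<\alpha<1$. We set
$$\beta=1-\alpha,\qquad \lambda=\log\frac1{2\alpha-1}\ \ge\ 2\beta .$$
All logarithms are natural.

A *schedule* $\sigma$ is a linear order of $V$. It may depend on $G$, but not on $\theta$ or the signals. The agents decide in this order. The *parents* of $v$ are its neighbors that precede it, and $\Gamma(v)$ denotes the set of parents.

**Definition 1 (Decision rule of [1]).** *If one alternative leads by at least two among the parents of $v$, then $v$ chooses it. Otherwise $v$ chooses $s(v)$.*

We write $\mathbb P_\sigma$ for probability over the signals, with $G$ and $\sigma$ fixed. An event holds a.a.s. if its probability tends to 1, and $x\ll y$ means $x/y\to0$.

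### 1.2 Main Result

**Theorem 1.** *There is an absolute constant $C$, and for every $1/2<\alpha<1$ a constant $B$, such that the following holds for $n^{-1}\ll p\ll1$ and $m=\lceil Bn(\log d)/d\rceil=o(n)$.*

*(i) If $d\le n^{1/(2+C\lambda)}$, then a.a.s. $G$ satisfies*
$$\min_\sigma\ \mathbb P_\sigma\big[\text{all but at most $m$ agents choose }\theta\big]=1-o(1).$$

*(ii) If $d\ge n^{1/(2+\lambda/30)}$, then a.a.s. $G$ satisfies*
$$\max_\sigma\ \mathbb P_\sigma\big[\text{all but at most $m$ agents choose }s(v_1)\big]=1-o(1).$$

In (ii) we call $v_1$ a *dictator*. The schedule is found greedily, and it merely sends $o(n)$ agents to the end of the original order. Since $\lambda$ ranges over $(0,\infty)$, the theorem identifies three regimes exactly.

**Corollary 1.** *Let $n^{-1}\ll p\ll1$ and $d=n^{\gamma+o(1)}$.*

- *If $\gamma=0$, every schedule yields a correct cascade, for every $\alpha$.*
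- *If $0<\gamma<1/2$, this remains true for $\alpha$ close to 1, whereas some schedule has a dictator for $\alpha$ close to $1/2$.*
- *If $\gamma\ge1/2$, some schedule has a dictator, for every $\alpha$.*

Both conclusions of Theorem 1 are best possible. In (i), $G$ a.a.s. has an independent set of size at least $n(\log d)/d$ [17]. Scheduling this set first produces $\Omega(m)$ false decisions.

In (ii), a false cascade has probability $\beta-o(1)$, compared with $\beta^2/(\alpha^2+\beta^2)<\beta$ in the complete graph [1]. No network and schedule can exceed $\beta+o(1)$. Indeed, every decision is a monotone function of the signals. Its error probability $h(\beta)$ thus satisfies the Moore–Shannon inequality $\beta(1-\beta)h'\ge h(1-h)$ [16]. Since $h(1/2)=1/2$ by symmetry, we get $h(\beta)\le\beta$, and Markov's inequality gives the claim.

The reason for the dependence on $\alpha$ is easiest to see for weak signals. An agent with two parents passes on the opinion of one of them with probability about $1/2$. A trace of the dictator's signal therefore outweighs the bias $2\alpha-1$ towards the truth for about $\lambda$ steps, up to a constant factor. If it reaches $1/p$ agents within that many steps, herding amplifies it. The main work is to show that no schedule does substantially better.

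### 1.3 Related Results

For an order independent of the network, Wan et al. [4] showed that the best choice of $p$ gives $\Theta(\log n)$ false decisions in expectation. Mohan and Prałat [5] treat repeated majority updates at random times in $G_{n,p}$.

The closest work on scheduling is by Chierichetti, Kleinberg, and Panconesi [6], whose threshold rules include Definition 1. They show that a scheduler who *watches the decisions* can win a constant expected fraction of any graph for the less likely alternative. Hajiaghayi, Mahini, and Sawant [7] study adaptive and non-adaptive schedules, mainly in complete graphs. Lu et al. [8] construct *favorable* orders for Bayesian agents in $G_{n,p}$, and they note that a linear independent set gives an unfavorable one. Finding the best order is NP-hard [9]. The networks in [10, 11] learn when the order is random or is chosen without seeing the network. None of these results locates the density at which $G_{n,p}$ becomes vulnerable to a non-adaptive scheduler. The analogous threshold for a contagious pair in two-neighbor bootstrap percolation is $d=\Theta(\sqrt{n/\log n})$ [12].

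We borrow several tools. Lemma 5(b) is essentially Lemma 8 of [1]. For strong signals we use a Peierls-type count, together with the device of Aizenman and Lebowitz [13] of examining the first large object. Lemma 6 adapts the removal of long paths that is customary in coloring sparse graphs (see e.g. [14]). The layered recursion in the proof of (ii) follows von Neumann's analysis of noisy circuits, as used for broadcasting in [15].

### 1.4 Organization of the Paper

Section 2 proves Theorem 1(i). The lemmas are stated in Sect. 2.1 and proved in Sect. 2.2. Section 3 gives numerical examples and states what remains open. A lemma on sparse graphs is proved in Appendix A, and Theorem 1(ii) in Appendix B.

## 2 Proof of Theorem 1(i)

Let $\xi_v$ indicate that the signal of $v$ is false, and let $X_v$ indicate that its decision is false. We write $X(A)=\sum_{v\in A}X_v$. Note that $X_v$ is a nondecreasing function of $\xi_v$ and $(X_u)_{u\in\Gamma(v)}$. Throughout, $n$ is sufficiently large, and
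$$K=2\lceil\log^2n\rceil,\qquad M=\exp\big(\sqrt{\log n}\big).$$

### 2.1 Outline of the Proof

Call a graph *$\kappa$-sparse* if every set of $k\le M$ vertices spans at most $(1+1/\kappa)k$ edges.

**Lemma 1.** *Fix $\kappa\ge1$ and $\zeta>0$. If $d\le n^{1/(\kappa+1)-\zeta}$, then $G_{n+1,p}$ is a.a.s. $\kappa$-sparse.*

The central lemma concerns deterministic graphs. It says that sparseness alone keeps the parents of an agent from failing together.

**Lemma 2.** *There is an absolute constant $C_0$ such that for every $\alpha$ there are $1<\kappa\le1+C_0\lambda$, $w<1/2$ and $c>0$ with the following property. Let $H$ be a $\kappa$-sparse graph on at most $n+1$ vertices, scheduled so that every vertex has at most $K$ parents. Then every vertex $v$ with $r\ge1$ parents satisfies*
$$\mathbb P\big[X(\Gamma(v))\ge wr\big]\le c^{-1}e^{-cr}+n^{-3}.$$

We divide the process into two phases. *Phase I* consists of the set $V_m$ of the first $m$ agents of the schedule. Lemma 2 implies that it has a clear correct majority.

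**Lemma 3.** *Let $d\le n^{1/(2+2C_0\lambda)}$, and fix $w<w'<1/2$ and $B>0$. Then a.a.s. $\max_\sigma\mathbb P_\sigma[X(V_m)\ge w'm]=o(1)$.*

In *Phase II*, which consists of all other agents, no schedule can overturn such a majority.

**Lemma 4.** *For every $0<w'<1/2$ there is $B$ such that, for $n^{-1}\ll p\ll1$, a.a.s. the following holds for all schedules, all signals and both $x\in\{a,b\}$. If at most $w'm$ agents of $V_m$ choose $x$, then at most $m$ agents choose $x$ in total.*

*Proof (of Theorem 1(i)).* Set $C=2C_0$, fix $w<w'<1/2$, and take $B$ from Lemma 4. Apply Lemma 3, and then Lemma 4 with $x\ne\theta$. □

### 2.2 Proofs of Auxiliary Lemmas

*Proof (of Lemma 1).* Since $M^2p\le1$, the expected number of violating sets is at most
$$\sum_{k\ge1}\Big((n+1)(M^2p)^{1+1/\kappa}\Big)^k .$$
This is $o(1)$, because $np^{1+1/\kappa}\le n^{-\zeta}$ and $M=n^{o(1)}$. □

*Proof (of Lemma 3).* Add a last agent $v^*$, joined to each other agent independently with probability $p$, and call the resulting graph $G^*$. By Lemma 1 and Markov's inequality, a.a.s. $G$ satisfies $\mathbb P[G^*\text{ is $\kappa$-sparse}\mid G]=1-o(1)$. Fix such a $G$, which is itself $\kappa$-sparse, and any schedule $\sigma$. All estimates below are uniform in $\sigma$.

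Call an agent of $G$ *heavy* if it has more than $K$ parents. Obtain $H$ from $G$ by deleting the edges between heavy agents and their parents. Let $Y_v$ indicate a false decision in $H$, with the same signals.

Split the parents of each heavy agent $v$ into groups of size between $K/2$ and $K$. For each group $A$, apply Lemma 2 to the part of $H$ preceding $v$, together with $v$ and its edges to $A$. This gives $\mathbb P[Y(A)\ge w|A|]\le2n^{-3}$. There are at most $n^2$ groups. So with probability $1-O(1/n)$, every heavy $v$ has $Y(\Gamma(v))<w|\Gamma(v)|$.

On this event, $X_v\le Y_v$ for all $v$ by induction along the schedule. If $v$ is not heavy, this follows from monotonicity. If $v$ is heavy, it sees a correct lead of at least $(1-2w)K\ge2$, so $X_v=0$.

It remains to bound the probability of the event $\mathcal E=\{Y(V_m)\ge w'm\}$. The set $A=\Gamma(v^*)\cap V_m$ is a binomial sample independent of the signals, and $1\ll pm=O(\log n)$. Given $\mathcal E$, Chebyshev's inequality shows that $pm/2\le|A|\le K$ and $Y(A)\ge w|A|$ with probability $1-o(1)$. Whenever $G^*$ is $\kappa$-sparse and $1\le|A|\le K$, Lemma 2 applies to $H$ with $v^*$ joined to $A$. Hence
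$$(1-o(1))\,\mathbb P_\sigma[\mathcal E]\le \mathbb P[G^*\text{ is not $\kappa$-sparse}\mid G]+c^{-1}e^{-cpm/2}+n^{-3}=o(1).\qquad\square$$

*Proof (of Lemma 4).* Let $\delta=(1-2w')/4$, $B=12/\delta^3$ and $k=\lceil\delta m\rceil$. Let $T$ be the set of agents of $V_m$ who choose $x$, and let $S=V_m\setminus T$. If the conclusion fails, at least $k$ later agents choose $x$. Let $U$ consist of the first $k$ of them.

Every neighbor in $S$ of an agent $u\in U$ is a parent of $u$, and all parents of $u$ who chose $x$ lie in $T\cup U$. The lead against $x$ seen by $u$ is at most 1. Summing over $U$, with $e(\cdot)$ counting edges, we get
$$e(U,S)\le e(U,T)+e(U)+k.\tag{1}$$

Now fix disjoint sets with $(1-w')m\le|S|\le m$, $|T|\le w'm$ and $|U|=k$. The binomial variable $e(U,S)$ has mean at least $(w'+4\delta)pkm$. The binomial variable $e(U,T)+e(U)$ has mean at most $(w'+\delta)pkm$. Both means are at most $pkm$, and $k\le\delta pkm$. So (1) forces one of the two to deviate from its mean by $\delta pkm$. By Chernoff's bounds, this has probability at most
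$$2e^{-\delta^2pkm/3}\le2d^{-4m}.$$
There are at most $(en/m)^{3m}\le d^{3m}$ triples $(S,T,U)$, so a.a.s. none satisfies (1). □

We prove Lemma 2 separately for strong and for weak signals.

*Proof (of Lemma 2 for $\beta\le1/128$).* Set $w=2/5$ and $\kappa=1+128\beta\le\min\{2,1+64\lambda\}$. Then $\eta=1-1/\kappa\ge64\beta$, and any $k\le M$ vertices span at most $(2-\eta)k$ edges.

For a vertex $x$ with $j$ parents, a *reason* is either a set of $\lceil j/2\rceil+1$ parents (first kind) or a set of $\lfloor j/2\rfloor$ parents (second kind). If $X_x=1$, then either all members of a reason of the first kind err, or $\xi_x=1$ and all members of a reason of the second kind err. Fix such a reason for each erring vertex.

A *witness* for a set $A$ is a set $W\supseteq A$ with a reason assigned to each member, such that $W$ is exactly the set reached from $A$ by following reasons. It is *valid* if $\xi_x=1$ for all members whose reason is of the second kind. The reasons fixed above give a valid witness $W(A)$ for every set $A$ of erring vertices.

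Give a reason of size $i$ the weight $8^{2-i}$, multiplied by $\beta$ if it is of the second kind. The total weight of the reasons at one vertex is
$$\binom j{\lceil j/2\rceil+1}8^{1-\lceil j/2\rceil}+\beta\binom j{\lfloor j/2\rfloor}8^{2-\lfloor j/2\rfloor}\le1+64\beta\le e^\eta .$$
This is immediate for $j\le2$, and follows from $\binom ji\le2^{j-1}$ for $j\ge3$.

A witness for $A$ with $k$ vertices arises from $k$ successive choices, each assigning a reason to the latest vertex reached that lacks one. So the products of the weights, summed over all these witnesses, total at most $e^{\eta k}$. If the reasons of a witness have total size $\ell$, its product is $8^{2k-\ell}$ times the probability that it is valid. As $8>e^2$, for every real $i$ we obtain
$$\mathbb P\big[A\text{ has a valid witness with $k$ vertices and }2k-\ell\ge\eta k+i\big]\le e^{-\eta k}8^{-i}.\tag{2}$$
The reasons correspond to $\ell$ distinct edges inside $W$. Hence $2k-\ell\ge\eta k$ whenever $k\le M$.

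Suppose that some erring vertex $x$ has $|W(\{x\})|>K$. The earliest such $x$ has $|W(\{x\})|\le K^2+1\le M$. By (2), this happens with probability at most $(n+1)\sum_{k>K}e^{-\eta k}\le n^{-3}$.

Otherwise, the set $A$ of erring parents of $v$ has a valid witness with $k\le K^2$ vertices, all preceding $v$. Adding $v$ shows that $\ell+|A|\le(2-\eta)(k+1)$, and so $2k-\ell\ge\eta k+|A|-2$. Sum (2) over $k\ge1$ and over all $A\subseteq\Gamma(v)$ with $|A|\ge2r/5$. The result is at most $2^r8^{2-2r/5}/\eta=64\cdot2^{-r/5}/\eta$. □

For weak signals we cannot expect errors to have small witnesses. An agent with three parents, each erring independently with a small probability $q$, errs with probability about $3\beta q$. Thus rare errors are amplified if $\beta>1/3$. We shall instead bound each decision by a supermartingale that moves only when a nearby signal is revealed.

From now on let $\beta>1/128$, and set
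$$w=\frac{\sqrt\beta}{\sqrt\alpha+\sqrt\beta},\qquad\varepsilon=\frac{w-\beta}4,\qquad\rho=\min\{j\ge1:\alpha^j\le\varepsilon/2\},\qquad\kappa=36\rho+15 .$$
We have $w-\beta=\sqrt{\alpha\beta}\,(2\alpha-1)/(\sqrt\alpha+\sqrt\beta)^2\ge e^{-\lambda}/32$. Therefore $\rho\le1+128(\lambda+6)$. Since $\lambda>1/64$, it follows that $\kappa\le1+C_0\lambda$ for an absolute constant $C_0$.

**Lemma 5.** *Let $g(q_1,\dots,q_j)$ be the error probability of an agent whose parents err independently with probabilities $q_1,\dots,q_j$. Then*

*(a) $0\le\partial g/\partial q_i\le\alpha$ for all $i$, and*

*(b) $g\le\beta$ if $q_i\le w$ for all $i$.*

*Proof.* Let $\Delta$ be the number of erring parents minus the number of correct ones. The agent errs with probability $0$, $\beta$ or $1$ according as $\Delta\le-2$, $|\Delta|\le1$ or $\Delta\ge2$. One more erring parent raises $\Delta$ by 2, and hence raises this probability by $0$, $\beta$ or $\alpha$. This proves (a).

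For (b), we may assume by (a) that all $q_i=w$. Then $\mathbb P[\Delta=i]=(\beta/\alpha)^{i/2}\,\mathbb P[\Delta=-i]$, so $g-\beta=\alpha\mathbb P[\Delta\ge2]-\beta\mathbb P[\Delta\le-2]\le0$. □

The distance between two edges is the least distance between their endpoints. The next lemma is proved in Appendix A.

**Lemma 6.** *Let $L\ge1$ be an integer and $\kappa\ge9L+15$. Let $F$ be a graph in which any $k$ vertices span at most $(1+1/\kappa)k$ edges, for every $k$. Let $P$ be an acyclic set of edges at pairwise distance at most $L$. Then there is a set $I\subseteq E(F)\setminus P$ of edges at pairwise distance greater than $L$ such that $F-I$ is a forest.*

Number the vertices of $H$ as $1,\dots,\nu$ along the schedule, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. For the rest of this section, *paths* are directed from parents to children, while cycles and distances ignore directions. Let $A_j(u)$ and $E_j(u)$ be the sets of vertices and edges on paths of length at most $j$ that end in $u$.

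Let $R=O(\log\log n)$ be the least multiple of $\rho$ such that
$$\tau:=\alpha^R\le(\log n)^{-2}.$$
The graph $F_v=(A_{3R}(v),E_{3R}(v))$ has at most $K^{3R+1}\le M$ vertices. Apply Lemma 6 to it with $L=4\rho$, taking $P=E_\rho(v)$ if this set is acyclic and $P=\emptyset$ otherwise. We obtain an edge set $I_v$ with two properties.

**(P1)** Every vertex has at most one path of length at most $3R$ to $v$ that avoids $I_v$.

**(P2)** If $x\in A_{3R-2\rho}(v)$, then $E_{2\rho}(x)$ contains at most one edge of $I_v$.

Call a pair $(u,v)$ *admissible* if $u\in A_R(v)$ and $E_\rho(u)\cap I_v=\emptyset$. In that case $E_\rho(u)$ lies in the forest $F_v-I_v$, so it is also disjoint from $I_u$. Let $T(u,I)$ be the set of vertices that have a path of length at most $R$ to $u$ avoiding the edge set $I$.

**Lemma 7.** *There are $[0,1]$-valued $(\mathcal F_t)$-supermartingales $(Z^{u,v}_t)_{t=0}^\nu$, one for each admissible pair, such that*

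*(a) $Z_0^{u,v}\le\beta+2\varepsilon$,*

*(b) $Z^{u,v}_t=Z^{u,v}_{t-1}$ unless $t\in T(u,I_v)$, and*

*(c) with probability at least $1-n^{-3}$, we have $Z^{u,v}_\nu\ge X_u$ for all admissible pairs.*

*Proof.* We construct the processes by induction on $u$. Fix an admissible pair $(u,v)$, and let $J=I_u\cup I_v$ and $T=T(u,J)$.

*Step 1: A tree.* By (P1) for $u$, the paths avoiding $J$ make $T$ a tree with root $u$. Its vertices of depth less than $R$ are called *inner*. Each parent of an inner vertex $x$ either lies directly below $x$ in $T$ or is joined to $x$ by an edge of $J$. Call $x\in T$ *clean* if $E_\rho(x)\cap J=\emptyset$. The root is clean.

Let $\partial T$ be the set of clean vertices of depth $R$. For $z\in\partial T$ the pair $(z,u)$ is admissible and $z<u$, so $Z^{z,u}$ is already defined. The sets $T(z,I_u)$ with $z\in\partial T$ are pairwise disjoint and contain no inner vertex. Indeed, a member of $T(z,I_u)$ has a path to $u$ that avoids $I_u$, has length at most $2R$, and passes $z$ exactly $R$ steps before its end. This path is unique by (P1).

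Consider the following experiment on $T$.

- Every edge of $J$ reports a false decision, and every unclean vertex of depth $R$ errs.
- Each $z\in\partial T$ errs with probability $q_z$, and each inner vertex $x$ has a false signal with probability $\pi_x$, all independently.
- The inner vertices apply Definition 1.

Let $f(\pi,q)$ be the probability that $u$ errs. This function is multilinear and nondecreasing, and $X_u\le f(\xi,X)$.

Let $\varphi(q)=q+\varepsilon q(1-q)$. It maps $[0,1]$ to itself, with $\varphi(q)\ge q$ and $0\le\varphi'\le2$. Define $\Phi_t$ as the value of $f$ at
$$q_z=\varphi(Z_t^{z,u}),\qquad \pi_x=\xi_x\ \text{ for }x\le t,\qquad\pi_x=\beta\ \text{ for }x>t .$$
At any time $t$, at most one argument of $f$ can change.

*Step 2: The initial value.* We claim that, in the experiment defining $\Phi_0$, each clean inner vertex $x$ of depth divisible by $\rho$ errs with probability at most $\beta+\varepsilon$. We argue from the bottom up.

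Let $y$ be an unclean vertex $\rho$ levels below $x$. Some path of length at most $\rho$ to $y$ meets $J$, and its last edge in $J$ belongs to $E_{2\rho}(x)$. By (P1), this edge determines $y$. By (P2) for $u$ and for $v$, there are at most two such edges, and hence at most two such $y$.

Each clean vertex $\rho$ levels below $x$ errs with probability at most $w$. This holds by induction or, at depth $R$, because $\varphi(\beta+2\varepsilon)\le w$. As $x$ is clean, no edge of $J$ enters a vertex fewer than $\rho$ levels below $x$. So if the unclean vertices $y$ never erred, Lemma 5(b) would bound the error probability of $x$ by $\beta$. By Lemma 5(a), they add at most $2\alpha^\rho\le\varepsilon$. This proves the claim, and in particular
$$\Phi_0\le\beta+\varepsilon.\tag{3}$$

*Step 3: Distant signals.* Write $\Phi_t=\Phi_0+N_t+D_t$, where $N_t$ collects the increments at inner vertices and $D_t$ collects all others. By multilinearity, $N_t$ is a martingale.

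Let $t\in T(z,I_u)$ with $z\in\partial T$, and put $q=Z^{z,u}_{t-1}$ and $\delta=Z_t^{z,u}-q$. Then
$$D_t-D_{t-1}=\chi\cdot\big(\varphi(q+\delta)-\varphi(q)\big)=\chi\cdot\big(\varphi'(q)\delta-\varepsilon\delta^2\big),$$
where $\chi=\partial f/\partial q_z$ is $\mathcal F_{t-1}$-measurable. Since $t\le z$, the $R$ vertices above $z$ still have $\pi_x=\beta$. Lemma 5(a) and the chain rule therefore give $0\le\chi\le\tau$. As $\mathbb E[\delta\mid\mathcal F_{t-1}]\le0$, we obtain
$$\mathbb E[D_t-D_{t-1}\mid\mathcal F_{t-1}]\le-\varepsilon\chi\,\mathbb E[\delta^2\mid\mathcal F_{t-1}],\qquad(D_t-D_{t-1})^2\le4\tau\chi\delta^2 .$$

Let $\mu=\varepsilon/(4\tau)$, so that $\mu|D_t-D_{t-1}|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we see that $e^{\mu D_t}$ is a supermartingale. Let $S$ be the first time with $D_S>\varepsilon$, or $S=\infty$ if there is none. Optional stopping yields
$$\mathbb P[S<\infty]\le e^{-\mu\varepsilon}\le e^{-\varepsilon^2(\log n)^2/4}\le n^{-6}.\tag{4}$$

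*Step 4: The new process.* We discard the distant increments and set
$$Z_t^{u,v}=\min\big\{1,\ \Phi_0+\varepsilon+N_{\min\{t,S\}}\big\}.$$
This is a concave function of a martingale, and hence a supermartingale. For $t<S$ we have $Z_t^{u,v}=\min\{1,\Phi_t+\varepsilon-D_t\}\ge\Phi_t\ge0$. Since $N$ does not move at time $S$, the process stays nonnegative afterwards.

Property (a) follows from (3), and (b) holds because the inner vertices lie in $T(u,I_v)$. By (4), with probability at least $1-(n+1)^2n^{-6}\ge1-n^{-3}$ we have $S=\infty$ for all pairs. On this event, induction on $u$ gives $Z^{u,v}_\nu\ge\Phi_\nu\ge f(\xi,X)\ge X_u$. □

*Proof (of Lemma 2 for $\beta>1/128$).* Let $U$ be the set of parents $u$ of $v$ such that $uv\notin I_v$ and $(u,v)$ is admissible. If a parent $u$ is not in $U$, some path of length at most $\rho+1$ ending with $uv$ meets $I_v$. By (P2), only one edge of $I_v$ lies on such paths, and by (P1) this edge determines $u$. Hence $|U|\ge r-1$.

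By (P1), the sets $T(u,I_v)$ with $u\in U$ are pairwise disjoint. So at most one factor of
$$\Psi_t=\prod_{u\in U}\Big(1+(e^{8\varepsilon}-1)Z_t^{u,v}\Big)$$
can move at any time, and $\Psi_t$ is a supermartingale. Lemma 7(a) and Hoeffding's lemma give $\Psi_0\le\exp\big(r(8\varepsilon(w-2\varepsilon)+8\varepsilon^2)\big)$. On the event of Lemma 7(c) we have $\Psi_\nu\ge e^{8\varepsilon X(U)}$. Markov's inequality now yields
$$\mathbb P[X(\Gamma(v))\ge wr]\le\Psi_0\,e^{-8\varepsilon(wr-1)}+n^{-3}\le e^{8\varepsilon}e^{-8\varepsilon^2r}+n^{-3}.\qquad\square$$

## 3 Numerical Examples

The experiments in [1] include $\alpha=0.75$ and $p=n^{-1/2}$, where the fixed order gives a correct cascade a.a.s. By Theorem 1(ii), another order of the same network gives a false cascade with probability tending to $1/4$. In the complete graph this probability tends to $1/10$.

The constructions of Appendix B give explicit exponents. The second one produces a dictator for $\alpha=0.75$ once $d\gg n^{0.48}$. The first one, through condition (6), does so for $\alpha=0.55$ once $d\gg n^{1/3}$, and for $\alpha=0.51$ once $d\gg n^{1/5}$.

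The constants in the two parts of Theorem 1 do not match, and we have not tried to optimize them. It remains open whether a single exponent separates the two behaviors for each $\alpha$.

## A Proof of Lemma 6

We use induction on the number of vertices. Each case deletes some vertices and applies the induction hypothesis to the remaining graph and the remaining edges of $P$. No deletion affects whether two remaining vertices are at distance at most $L$.

If $F$ has a vertex of degree at most 1, we delete it and keep the set $I$ obtained by induction. If a component of $F$ is a cycle, we delete it and add to $I$ one of its edges outside $P$.

Otherwise, the edges of $F$ split into $t$ *threads*. These are paths, possibly closed, whose ends have degree at least 3 and whose interior vertices have degree 2. Let $F$ have $k$ vertices and $\ell\ge k$ edges, and let $h$ vertices have degree at least 3. Then $2t\ge3h$, so
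$$t/3\le t-h=\ell-k\le\ell/\kappa .$$
Hence some thread $x_0x_1\dots x_j$ has length $j\ge\kappa/3\ge3L+5$. We delete its interior vertices.

The edges $x_{L+1}x_{L+2}$ and $x_{2L+3}x_{2L+4}$ are at distance greater than $L$ from each other and from the remaining graph. At least one of them is therefore not in $P$, and we add one such edge to $I$. This destroys every cycle through the thread. □

## B Proof of Theorem 1(ii)

An agent *dissents* if it does not choose $s(v_1)$. The schedule begins with finitely many layers, of which layer 0 is $\{v_1\}$. A *plan* with parameter $\kappa>1$ specifies the following data for layers $j=1,\dots,\ell$.

- A list $\Pi_j$, which is empty or consists of two indices less than $j$, not both 0. It names the layers of the parents.
- A number $0\le y_j<\kappa$ such that, with $y_0=\kappa$,
$$y_j\ge\sum_{i\in\Pi_j}y_i-1\qquad\text{and}\qquad y_\ell=0.\tag{5}$$

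Set $x_0=0$, and $x_j=\alpha$ if $\Pi_j$ is empty. If $\Pi_j=(i,i')$, set
$$x_j=\psi(x_i,x_{i'}),\qquad\text{where }\ \psi(x,x')=xx'+\alpha(x+x'-2xx').$$
The function $\psi$ is nondecreasing on $[0,1]^2$. The plan is *successful* if $x_\ell<1/2$.

**Lemma 8.** *For every $\alpha$ there is a successful plan with $\kappa\ge1+\lambda/27$.*

*Proof.* In both constructions $\Pi_1$ is empty and $y_1=0$.

Suppose first that $\lambda\ge4$, and let $\kappa=\lfloor\lambda\rfloor-1\ge1+\lambda/4$ and $\ell=\kappa+1$. Take $\Pi_2=(0,1)$ and $\Pi_j=(j-1,1)$ for $3\le j\le\ell$. The numbers $y_j=\ell-j$ for $j\ge2$ satisfy (5). Since $\psi(x,\alpha)=\alpha^2+2\alpha\beta x$, we have $x_\ell=\alpha^2\big(1-(2\alpha\beta)^\kappa\big)/(\alpha^2+\beta^2)$. So the plan is successful if and only if
$$2\alpha^2(2\alpha\beta)^\kappa>2\alpha-1 .\tag{6}$$
As $2\alpha\beta=(1-e^{-2\lambda})/2>1/e$, the left side exceeds $e^{1-\lambda}/2>e^{-\lambda}$, as required.

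Now suppose that $\lambda<4$. By concavity, $\beta=(1-e^{-\lambda})/2\ge\lambda/9$. Let $\kappa=1+\beta/3$, $k=\lfloor(\log4)/\beta\rfloor$ and $\ell=k+2$. For $2\le j\le k+1$ take $\Pi_j=(0,j-1)$ and $y_j=(j-1)\beta/3$. Finally, take $\Pi_\ell=(k+1,k+1)$ and $y_\ell=0$. Condition (5) holds because $2k\beta/3<1$. We have $x_{k+1}=\alpha^{k+1}\le1/4$, and hence $x_\ell\le1-(3/4)^2<1/2$. □

*Proof (of Theorem 1(ii)).* Take a plan from Lemma 8, and set $\omega=p^{-1/\kappa}\to\infty$. The lower bound on $d$ is used only through $d^{\kappa+1}\gg n$, which is equivalent to $\omega/p\ll n$. Fix $x_\ell<w_1<w'<1/2$, take $B$ from Lemma 4, and let $Q$ be a large constant. Until the last sentence of the proof, probabilities refer to the graph and the signals jointly.

*The schedule.* Layer $j<\ell$ is to contain $n_j=\lceil\omega^{\kappa-y_j}\rceil$ agents, and layer $\ell$ is to contain $n_\ell=\lceil Q/p\rceil$ agents. Thus $n_0=1$, and $n_j\to\infty$ for $j\ge1$.

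We fill the layers in turn by examining $v_2,v_3,\dots$. While layer $j$ is being filled, we expose the edges from the current candidate to all agents accepted so far, including $v_1$. We accept the candidate if it has exactly $|\Pi_j|$ such neighbors and their layers are those listed in $\Pi_j$. The accepted agents decide first, in order of acceptance. The unexamined agents follow, and the rejected agents come last.

Only $O(1/p)$ agents are ever accepted, and $pn_i\ge\omega^{-y_i}$. By (5), a candidate for layer $j$ is therefore accepted with probability
$$\Omega\Big(\prod_{i\in\Pi_j}\omega^{-y_i}\Big)=\Omega\big(\omega^{-y_j-1}\big).$$
With an unlimited supply of candidates, the expected number examined is $O\big(\sum_jn_j\omega^{y_j+1}\big)=O(\omega/p)=o(n)$. So a.a.s. only $o(n)$ are needed, and we may analyze the layers as if the supply were unlimited.

*The layers.* The parents of an accepted agent are uniform among the permitted choices, independently for different agents and independently of the signals. Condition on $\theta$, on $s(v_1)$ and on the decisions in the layers before $j$. The decisions in layer $j$ are then independent, and each signal differs from $s(v_1)$ with probability at most $\alpha$.

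An agent with two parents follows them if they agree, and follows its signal otherwise. By induction on $j$, the monotonicity of $\psi$ and the law of large numbers, a.a.s. the fraction of dissenters in layer $j$ is at most $x_j+o(1)$. The layers before the last hold at most $2\ell/p$ agents. So if $Q$ is large, a.a.s. at most $w_1t_0$ of the $t_0\ge Q/p$ accepted agents dissent.

*Herding.* No edge at an unexamined agent has been exposed. Suppose that at most $w't$ of the first $t\ge t_0$ agents dissent. The lead of $s(v_1)$ among the parents of the next unexamined agent has mean at least $(1-2w')pt$ and variance at most $pt$. Since $pt\ge Q$, Chebyshev's inequality shows that this agent dissents with probability at most $w_1$, provided $Q$ is large.

Until it first exceeds $w't$, the number of dissenters is therefore dominated by $w_1t_0+\mathrm{Bin}(t-t_0,w_1)$. By Hoeffding's inequality, the probability that it exceeds $w't$ while the unexamined agents decide is at most
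$$\sum_{t>t_0}e^{-2(w'-w_1)^2t}=o(1).$$

Since $t_0\le m=o(n)$, a.a.s. at most $w'm$ of the first $m$ agents dissent. By Lemma 4, a.a.s. at most $m$ agents dissent in total. The schedule depends only on $G$, so Markov's inequality shows that a.a.s. the conditional failure probability given $G$ is $o(1)$. □
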